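\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\ep{\varepsilon}
\def\N{{\cal N}}
\def\M{{\cal M}}
\def\St{{\cal S}}
\def\PP{{\bf P}}
\def\QQ{{\bf Q}}
\def\EE{{\bf E}}

\begin{document}
\centerline{\bf\large LIMITS OF THE LOG-LEVEL COMPARISON PRINCIPLE}
\centerline{\bf\large FOR STATIONARY GAUSSIAN PROCESSES}
\bigskip

{\it\footnotesize By Nazarov's comparison principle, under a regularity
condition the asymptotics of the eigenvalue counting function determines the
logarithmic $L_2$-small ball asymptotics. For stationary Gaussian processes on
an interval, under the same condition, we find all counting functions for which
the principle remains true in $L_p$, $1\le p\le\infty$. In each remaining case
we exhibit two processes with identical eigenvalues and different logarithmic
asymptotics. For slowly varying counting functions we obtain the best possible
bounds in every rearrangement invariant norm.\par}
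\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The $L_2$-small ball problem for a Gaussian process is a problem about
eigenvalues. In this paper we find out when the same can be said, on the
logarithmic level, about other norms.

Let $\St$ be the class of real, centered, mean-square continuous {\bf
stationary} Gaussian processes $X(t)$, $t\in\mathbb R$, whose covariance
operator in $L_2(0,1)$ has infinite rank. We always take measurable versions.
For a space $E$ of functions on $[0,1]$ set
$$\varphi_E(X,\ep)=-\ln\PP\{\|X\|_E\le\ep\},$$
and write $\varphi_p$ if $E=L_p$. With a summable sequence
$\lambda_1\ge\lambda_2\ge\dots>0$ we associate the {\bf counting function}
$\N(x)=\#\{n:\lambda_n>x\}$ and its integrals
$$\M(x)=\int\limits_0^x\N(y)\,dy=\sum_n\min\{\lambda_n,x\},\qquad
\psi(x)=\int\limits_x^\infty\N(y)\frac{dy}y=\sum_n\ln_+\frac{\lambda_n}x.$$
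Denote by $\St(\N)$ the set of $X\in\St$ for which the counting function of the
covariance eigenvalues is equivalent to $\N$ at zero.

The theory in $L_2$ is surveyed by Nazarov and Petrova \cite{NP}. One of its
basic tools is the comparison theorem of Li \cite{Li}. A logarithmic version in
terms of counting functions was found by Nazarov \cite[Theorem 1]{Na}. It does
not require stationarity, and in our setting it takes the following
form.\medskip

{\bf Proposition 1}. {\it Suppose that
$$\liminf_{x\to0}\frac{\M(hx)}{\M(x)}>1\qquad\mbox{for every}\quad h>1.
\eqno(1.1)$$
Then $\varphi_2(X,\ep)\sim\varphi_2(\widetilde X,\ep)$ as $\ep\to0$ for all
$X,\widetilde X\in\St(\N)$.}\medskip

For slowly varying $\N$ the common asymptotics is computed in \cite[Theorem
2]{Na}. At the end of that paper it is observed that, for the smooth stationary
processes of \cite{AILZ}, the $L_2$-estimate also has the correct order in the
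uniform norm. So one may ask how far these two theorems extend beyond $L_2$.
Some homogeneity is needed for the question to be meaningful, since in general
the eigenfunctions may be concentrated on arbitrarily small sets.

We say that {\bf the comparison principle holds for $\N$ in $E$} if the
functions $\varphi_E(X,\cdot)$, $X\in\St(\N)$, are finite and pairwise
equivalent as $\ep\to0$. It turns out that one pair of processes suffices to test
it. Put $\mu_k=\lambda_{2k}$, $n_k=2^{k^2}$, and
$$\begin{array}{l}
U(t)=\sum\limits_{k=1}^\infty\sqrt{2\mu_k}\,
(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt),\\[3mm]
V(t)=\sum\limits_{k=1}^\infty\sqrt{2\mu_k}\,
(\xi_k\cos2\pi n_kt+\xi_k'\sin2\pi n_kt),
\end{array}\eqno(1.2)$$
where $\xi_k,\xi_k'$ are independent standard normal r.v.'s. Both processes have
the double eigenvalues $\mu_k$. Hence $U,V\in\St(\N)$, and their $L_2$-norms
have the same distribution.\medskip

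{\bf Theorem 1}. {\it Let $\N$ satisfy (1.1).

1. Let $1\le p<\infty$, $p\ne2$. The comparison principle holds for $\N$ in
$L_p$ if and only if
$$\N(x)=o(\psi(x)),\qquad x\to0.\eqno(1.3)$$

2. The comparison principle holds for $\N$ in $L_\infty$ if and only if
$$\N(x)\ln\N(x)=o(\psi(x)),\qquad x\to0.\eqno(1.4)$$

\noindent In both cases, if the condition fails then
$\limsup\limits_{\ep\to0}\varphi_p(V,\ep)/\varphi_p(U,\ep)>1$.}\medskip

{\bf Remark 1}. Put $\rho_n=\frac1n\sum_{k\le n}\ln(\lambda_k/\lambda_n)$. Then
(1.3) means $\rho_n\to\infty$, and (1.4) means $\rho_n/\ln n\to\infty$.
Condition (1.3) is equivalent to the slow variation of $\psi$, and it holds
whenever $\N$ is slowly varying, see \cite[(3.5)]{Na}. For power-type
eigenvalues it fails, and then $p=2$ is the only exponent in $[1,\infty]$ for
which the principle holds.\medskip

Under (1.3) we can measure the failure exactly, for all symmetric norms. Let $E$
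be a rearrangement invariant (r.i.) Banach function space on $[0,1]$ in the
sense of \cite{BS}; in particular, $E$ has the Fatou property. We normalize it
by $\|1\|_E=1$, so that $\|f\|_1\le\|f\|_E\le\|f\|_\infty$. Set
$$g_E(n)=\big\|\min\{\ln(e/t),n\}^{1/2}\big\|_E,\qquad n\ge1.$$
This function is bounded for $E=L_p$, $p<\infty$, and equals $\sqrt n$ for
$E=L_\infty$. For small $\ep$ define
$$\begin{array}{lll}
\Phi(\ep)=\frac12\psi(x),&\mbox{where}&x\psi(x)=\ep^2;\\[2mm]
\Phi_E(\ep)=\frac12\psi(y),&\mbox{where}&y\psi(y)\,g_E^2(\psi(y))=\ep^2.
\end{array}\eqno(1.5)$$

{\bf Theorem 2}. {\it Let $\N$ satisfy (1.3), and let $E$ be an r.i.\ space.
Then for every $X\in\St(\N)$, as $\ep\to0$,
$$(1+o(1))\,\Phi(\ep)\le\varphi_E(X,\ep)\le(1+o(1))\,\Phi_E(\ep).\eqno(1.6)$$
Both bounds are attained: $\varphi_E(U,\ep)\sim\Phi(\ep)$ and
$\varphi_E(V,\ep)\sim\Phi_E(\ep)$. The comparison principle holds for $\N$ in
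$E$ if and only if}
$$\N(x)\ln g_E(\N(x))=o(\psi(x)),\qquad x\to0.\eqno(1.7)$$

We equip the Orlicz space $\exp L^2$ with the equivalent quasi-norm
$\sup_t f^*(t)/\sqrt{\ln(e/t)}$, where $f^*$ is the decreasing rearrangement of
$|f|$.\medskip

{\bf Corollary}. {\it The comparison principle holds in an r.i.\ space $E$ for
all slowly varying $\N$ if and only if $E\supset\exp L^2$. In this case
$\varphi_E(X,\ep)\sim\varphi_2(X,\ep)$ for every $X\in\St$ with slowly varying
counting function.}\medskip

Our last theorem shows that for $p<\infty$ the failure in Theorem 1 concerns
only the constant, and never the order.\medskip

{\bf Theorem 3}. {\it Let $0<p<\infty$ and $0<\eta\le\frac12$. There is
$C=C(p,\eta)$ such that for all $X\in\St$ and all $\ep>0$
$$\varphi_{\exp L^2}(X,C\ep)\le(1+\eta)\,\varphi_p(X,\ep)+2.\eqno(1.8)$$
If $\N$ satisfies (1.1) and $X\in\St(\N)$, then}
$$\varphi_p\big(X,\sqrt{\M(x)}\,\big)\asymp\N(x)+\psi(x),\qquad x\to0.
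\eqno(1.9)$$

{\bf Remark 2}. Outside Hilbert spaces, Li's theorem was extended to weighted
sums $\sum\lambda_n|\xi_n|^p$ in \cite{GHT}. There the norm is a function of
independent coordinates of a very special form. The entropy method of Kuelbs and
Li \cite{KL} and the recent characterization by Mourtada \cite{Mo} apply to any
norm, but their input is geometric information specific to that norm. The
uniform norm was treated in \cite{AILZ} for particular smooth stationary
processes. It is classical that lacunary series are large in the uniform norm
(Sidon's theorem, see \cite{Z}), and the borderline role of $\exp L^2$ for
Rademacher series is due to Rodin and Semyonov \cite{RS}. A finite-dimensional
relative of Theorem 3 is the volume estimate for $L_p$-balls of trigonometric
polynomials with arbitrary spectrum, see \cite{KT}. We have not found in the
literature the criteria of Theorems 1 and 2, the counterexample for $p<\infty$,
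or the inequality (1.8).\medskip

The paper is organized as follows. In \S2 we prove estimates valid for all
stationary processes and deduce Theorem 3. Theorem 2 and the Corollary are
proved in \S3, and Theorem 1 in \S4. Examples are given in \S5. The letters
$c,C$ denote positive constants which may change from line to line.

\section{General estimates. Proof of Theorem 3}

If $\N$ is replaced by an equivalent function, then so are $\M$ and $\psi$, and
our assumptions are preserved. Therefore, when dealing with a given process, we
take for $\N$ its own counting function.

Let $X\in\St$, and let $I$ be an interval of length $T$. In the Gaussian Hilbert
space generated by $X$ consider the operator $A_I=\int_IX(s)\otimes X(s)\,ds$.
Its nonzero eigenvalues $\lambda_n(T)$ are those of the covariance operator in
$L_2(I)$. They depend only on $T$ and increase with $T$. For $u\ge0$ put
$$\Lambda_T(u)=\frac12\sum_n\ln(1+u\lambda_n(T)),\qquad
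\sigma_T^2(u)=\sum_n\frac{\lambda_n(T)}{1+u\lambda_n(T)}.$$
Termwise comparison gives $u\sigma_T^2(u)\le2\Lambda_T(u)$ and
$$\psi(x)\le2\Lambda_1(1/x)\le\psi(x)+\frac{\M(x)}x,\qquad
\frac{\M(x)}2\le\sigma_1^2(1/x)\le\M(x).\eqno(2.1)$$

We use the standard exponential change of measure
$$d\QQ_{I,u}=\exp\Big(\Lambda_T(u)-\frac u2\int_IX^2(s)\,ds\Big)\,d\PP,
\qquad\mbox{so that}\quad\PP\ge e^{-\Lambda_T(u)}\QQ_{I,u}.\eqno(2.2)$$
Under $\QQ_{I,u}$ the process $X$ is centered Gaussian with variance
$$v_I(t)=\langle(1+uA_I)^{-1}X(t),X(t)\rangle.$$
Thus $v_I(t)$ decreases when $I$ grows, and $\int_Iv_I(t)\,dt=\sigma_T^2(u)$.

The second part of the next lemma is a form of the bound on ridge leverage
functions from \cite{AKM}. We include the short proof.\medskip

{\bf Lemma 1}. {\it 1. The ratio $\Lambda_T(u)/T$ does not increase in $T$.

2. If $[t-\delta,t+\delta]\subset I$, then
$v_I(t)\le\sigma_\delta^2(u)/\delta$.}\medskip

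{\bf Proof}. Since $2\Lambda_T=\ln\det(1+uA_{[0,T]})$, stationarity gives
$$\partial_T\Lambda_T(u)=\frac u2\,v_{[0,T]}(T)=\frac u2\,v_{[-T,0]}(0).$$
So $\Lambda_T$ is concave in $T$ and vanishes at $T=0$, which proves part 1.
Next, for $s\in[0,\delta]$ we have
$v_I(t)\le v_{[t-s,t-s+\delta]}(t)=v_{[0,\delta]}(s)$. Integration in $s$ proves
part 2.\hfill$\square$\medskip

{\bf Lemma 2}. {\it Let $0<\delta\le\frac12$, $T=1+2\delta$, $u\ge0$, and
$$S=\frac1\pi\int\limits_0^\infty\sigma_T^2(u+s)\frac{ds}{\sqrt s}\le\infty.$$
With probability at least $\frac12e^{-\Lambda_T(u)}$, the restriction of $X$ to
$[0,1]$ satisfies}
$$X^*(t)\le\frac3{\sqrt\delta}\,
\min\big\{\sigma_\delta(u)\sqrt{\ln(e/t)},\ S\big\},\qquad0<t<1.\eqno(2.3)$$

{\bf Proof}. Let $I=[-\delta,1+\delta]$, $\QQ=\QQ_{I,u}$ and
$b^2=\sigma_\delta^2(u)/\delta$. By Lemma 1,
$\EE_\QQ\int_0^1\exp(X^2/4b^2)\,dt\le\sqrt2$. So with $\QQ$-probability at least
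$\frac34$ this integral does not exceed $e^2$. In that case
$t\exp(X^*(t)^2/4b^2)\le e^2$, whence $X^*(t)\le3b\sqrt{\ln(e/t)}$.

Now let $S<\infty$. Under $\QQ$ the Karhunen--Lo\`eve expansion on $I$ reads
$X=\sum\tau_n\xi_ne_n$, where $\tau_n^2=\lambda_n(T)/(1+u\lambda_n(T))$ and
$\xi_n$ are independent standard normal r.v.'s. Lemma 1 with $u+s$ in place of
$u$ gives for $t\in[0,1]$
$$\sum_n\frac{\tau_n^2}{1+s\tau_n^2}\,e_n^2(t)\le
\frac{\sigma_T^2(u+s)}\delta=\frac1\delta\sum_n\frac{\tau_n^2}{1+s\tau_n^2}.$$
We integrate this using
$\frac1\pi\int_0^\infty\frac{\tau^2}{1+s\tau^2}\frac{ds}{\sqrt s}=\tau$ and obtain
$\sum\tau_n=S$ and $\sum\tau_ne_n^2(t)\le S/\delta$. By the Cauchy inequality,
$\|X\|_\infty^2\le\frac S\delta\sum\tau_n\xi_n^2$. Hence
$\|X\|_\infty\le2S/\sqrt\delta$ with $\QQ$-probability at least $\frac34$. It
remains to apply (2.2).\hfill$\square$\medskip

For the opposite estimate we restrict the process to finite sets, as in
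Tsirelson's method (see \cite{AILZ}), and then sum over all such sets. We need
the elementary bound
$${\rm vol}\Big\{y\in\mathbb R^n:\sum|y_i|^p\le nb^p\Big\}\le
e^n\Big(\int_{\mathbb R}e^{-|s/b|^p}ds\Big)^n=(C_pb)^n,\qquad p>0.\eqno(2.4)$$

{\bf Lemma 3}. {\it Let $0<p<\infty$ and $0<\delta\le\frac12$. There is
$A=A(p,\delta)>0$ such that for all $u\ge0$ and $\ep>0$}
$$\varphi_p(X,\ep)\ge\Lambda_{1-\delta}(u)-Au\ep^2-\ln2.$$

{\bf Proof}. We may assume that $P=\PP\{\|X\|_p\le\ep\}>0$. Fix
$t_1,\dots,t_n\in[0,1-\delta]$. If $\|X\|_p\le\ep$, then
$\int_0^\delta\sum_i|X(t_i+h)|^p\,dh\le n\ep^p$. So the integrand is at most
$2n\ep^p/\delta$ on at least half of $[0,\delta]$. By the Fubini theorem and
stationarity,
$$P\le2\,\PP\Big\{\sum_i|X(t_i)|^p\le2n\ep^p/\delta\Big\}.$$
Bounding the Gaussian density by its maximum and using (2.4), we get, with a
suitable $A$,
$$\det\big(\EE X(t_i)X(t_j)\big)\le4P^{-2}(2A\ep^2)^n.$$
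The Fredholm expansion now gives
$$e^{2\Lambda_{1-\delta}(u)}=\sum_{n=0}^\infty\frac{u^n}{n!}
\int\limits_{[0,1-\delta]^n}\det\big(\EE X(t_i)X(t_j)\big)\,dt
\le4P^{-2}e^{2Au\ep^2},$$
as required.\hfill$\square$\medskip

{\bf Proof of Theorem 3}. Choose $u$ from the equation
$\delta\sigma_{1-\delta}^2(u)=2A\ep^2$, and put $u=0$ if it has no solution. In
both cases
$$Au\ep^2\le\delta\Lambda_{1-\delta}(u),\qquad
\sigma_\delta^2(u)\le\sigma_{1-\delta}^2(u)\le2A\ep^2/\delta.$$
Applying Lemmas 2, 1 and 3 in turn, we obtain
$$\varphi_{\exp L^2}\Big(X,\frac{3\sqrt{2A}}\delta\,\ep\Big)\le
\frac{1+2\delta}{1-\delta}\,\Lambda_{1-\delta}(u)+\ln2\le
\frac{1+2\delta}{(1-\delta)^2}\,(\varphi_p(X,\ep)+\ln2)+\ln2.$$
For small $\delta$ this gives (1.8).

Now assume (1.1). Since $\M(2x)-\M(x)\le x\N(x)$, there is $\beta\in(0,1)$ such
that for small $x$ and $y\le x$
$$\beta\M(x)\le x\N(x)\le\M(x),\qquad\M(y)\le(y/x)^\beta\M(x).\eqno(2.5)$$
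The last inequality follows from the first one because $\M'=\N$ a.e. In
particular, $\Lambda_1(1/x)\asymp\N(x)+\psi(x)$. Lemmas 1--3 with
$\delta=\frac12$, together with (2.1), give
$$\varphi_p\big(X,c\sqrt{\M(x)}\big)\ge\tfrac14\Lambda_1(1/x)-\ln2,\qquad
\varphi_p\big(X,C\sqrt{\M(x)}\big)\le2\Lambda_1(1/x)+\ln2.$$
By (2.5), any constant factor in the radius can be absorbed by multiplying $x$
by a constant. This changes the concave function $\Lambda_1$ by a bounded
factor, and (1.9) follows.\hfill$\square$

\section{Proof of Theorem 2}

We first estimate the series (1.2). For them $\N(x)=2\,\#\{k:\mu_k>x\}$, and
under $\QQ_{[0,1],u}$ they keep their form, with $\mu_k$ replaced by
$$\tau_k^2=\frac{\mu_k}{1+u\mu_k}\le\min\{\mu_k,1/u\}.$$
The following lemma combines (2.2) with the chaining argument of Talagrand
\cite{Ta}.\medskip

{\bf Lemma 4}. {\it Let $0<\beta\le1$, $x>0$ and $m\ge1$ satisfy
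$\int_0^x\N^{1+\beta}(y)\,dy\le xm^{1+\beta}$. Then}
$$\varphi_\infty(U,\sqrt{xm})\le\tfrac12\psi(x)+C_\beta m.$$

{\bf Proof}. Put $\ep=\sqrt{xm}$ and $\QQ=\QQ_{[0,1],1/x}$. The H\"older
inequality gives $\M(x)\le xm$. By (2.1), $2\Lambda_1(1/x)\le\psi(x)+m$ and
$\EE_\QQ U^2(t)\le\ep^2$. Further, for $h>0$
$$\EE_\QQ(U(t+h)-U(t))^2\le Ch^\beta\sum_kk^\beta\min\{\mu_k,x\}\le
Ch^\beta\int\limits_0^x\N^{1+\beta}\le C\ep^2(mh)^\beta.$$
In particular, $U$ has a continuous version.

Let $l=\lceil m\rceil$, and consider the grids with steps $2^{-j}/l$, $j\ge0$.
Choose $c$ so that $c\sum_{j\ge1}2^{-j\beta/4}=\frac12$. Suppose that
$|U|\le\ep/2$ on the grid $j=0$, and that for every $j\ge1$ the increments
between neighbors in the $j$-th grid are at most $c2^{-j\beta/4}\ep$ in modulus.
Then $\|U\|_\infty\le\ep$. By the \v Sid\'ak inequality \cite{Si}, the
probability of an intersection of symmetric strips is at least the product of
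their probabilities. Hence
$$\QQ\{\|U\|_\infty\le\ep\}\ge\PP\{|\xi_1|\le\tfrac12\}^l
\prod_{j\ge1}\PP\{|\xi_1|\le c'2^{j\beta/4}\}^{2^jl}\ge e^{-C_\beta m},$$
and (2.2) completes the proof.\hfill$\square$\medskip

We write the paths of $V$ in the form
$$f=\sum_kf_k,\qquad f_k(t)=\sqrt2\,{\rm Re}\,(a_ke^{2\pi in_kt}),\qquad
\sum_k|a_k|^2<\infty.\eqno(3.1)$$
For $V$ itself, $a_k=\sqrt{\mu_k}(\xi_k-i\xi_k')$. Note also that, by
definition,
$$g_E(1)=1,\qquad g_E(m)\le g_E(n)\le\sqrt{n/m}\;g_E(m),\qquad1\le m\le n.
\eqno(3.2)$$

{\bf Lemma 5}. {\it Let $x<\mu_1$, $N=\N(x)$ and $\ep>0$. Then, with an absolute
constant $C$,}
$$\varphi_E(V,\ep)\ge\frac12\psi(x)+N\ln\frac{\sqrt{xN}\,g_E(N)}{C\ep}.$$

{\bf Proof}. We use Riesz products, see \cite{Z}. Since $n_{k+1}\ge8n_k$, a
finite sum $\sum j_kn_k$ with integers $|j_k|\le2$ vanishes only if all
$j_k=0$.

Let $J$ be a set of $m$ indices, and let $\Gamma=\sum_{k\in J}\cos2\pi n_kt$. We
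claim that
$$\|\Gamma\|_E\ge c\sqrt m\,g_E(m).\eqno(3.3)$$
For $m<32$ this follows from $\|\Gamma\|_1\ge\frac12$. Let $32\le r\le m$ and
$s=\sqrt{r/m}$. The function $R=\prod_{k\in J}(1+s\cos2\pi n_kt)$ is a
probability density, and $\int R^2=(1+s^2/2)^m\le e^{r/2}$. With respect to
$R\,dt$ the cosines are uncorrelated and have mean $s/2$. By the Chebyshev
inequality, the set $\{\Gamma\ge sm/4\}$ has $R\,dt$-measure at least $\frac12$.
By the Cauchy inequality, its Lebesgue measure is at least $\frac14e^{-r/2}$.
Taking $r=\min\{\ln(e/t),m\}$, we obtain
$$\Gamma^*(t)\ge\tfrac14\sqrt m\,\min\{\ln(e/t),m\}^{1/2},\qquad
0<t\le e^{-31}.$$
The $E$-norm of a positive decreasing function is bounded by a constant times
the norm of its restriction to $(0,e^{-31}]$. So (3.3) follows.

Now let $f$ have the form (3.1), $\|f\|_E\le\ep$, and suppose that
$|a_k|\ge a>0$ for $k\in J$. The periodic convolution of $f$ with the probability
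density $\prod_{k\in J}(1+{\rm Re}\,(aa_k^{-1}e^{2\pi in_kt}))$ equals
$a\Gamma/\sqrt2$. Such a convolution does not increase an r.i.\ norm. Hence (3.3)
and (3.2) give for $m\le N$
$$a\le\frac{C\ep}{\sqrt m\,g_E(m)}\le Cb\,\frac Nm,\qquad\mbox{where}\quad
b=\frac\ep{\sqrt N\,g_E(N)}.$$
Thus the $m$-th largest of the numbers $|a_k|$ is at most $CbN/m$. Therefore
$$\sum_{k\le N/2}\big(|{\rm Re}\,a_k|^{1/2}+|{\rm Im}\,a_k|^{1/2}\big)\le
CNb^{1/2}.$$
By (2.4), this condition defines a set of volume at most $(Cb)^N$ in
$\mathbb R^N$. For $f=V$ the density of $(a_k)_{k\le N/2}$ does not exceed
$\prod_{k\le N/2}\mu_k^{-1}=x^{-N/2}e^{-\psi(x)/2}$, and the lemma
follows.\hfill$\square$\medskip

{\bf Proof of Theorem 2}. By (1.3), $-x\psi'/\psi=\N/\psi\to0$. Hence
$$\psi(y)\le(x/y)^{1/4}\psi(x)\qquad\mbox{for small $x$ and $y\le x$}.
\eqno(3.4)$$
It follows from (1.3), (3.4) and (2.1) that
$$\M(x)=o(x\psi(x)),\qquad\int\limits_0^x\N^2=o(x\psi^2(x)),\qquad
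\Lambda_1(1/x)\sim\frac{\psi(x)}2.\eqno(3.5)$$
Put
$$\omega(x)=g_E(\psi(x)),\qquad\ep_0(x)=\sqrt{x\psi(x)},\qquad
\ep_E(x)=\ep_0(x)\,\omega(x).$$
By (3.2), the derivatives of $\ln\ep_0$ and $\ln\ep_E$ with respect to $\ln x$
(which exist a.e.) tend to $\frac12$. So $\Phi$ and $\Phi_E$ are well defined and
slowly varying, and their asymptotics does not change if $\psi$ is replaced by
an equivalent function. In particular, constant factors in the radius are
irrelevant below.

Fix $\delta\le\frac12$ and put $u=1/x$. Lemma 3 with $p=1$, Lemma 1 and (3.5)
give
$$\varphi_E\big(X,\sqrt{\delta/A}\;\ep_0(x)\big)\ge
(1-\delta)\Lambda_1(u)-\delta\psi(x)-\ln2=(1-3\delta+o(1))\frac{\psi(x)}2.$$
Next, for $T=1+2\delta$ and $w\ge u$,
$$\sigma_\delta^2(w)\le\sigma_T^2(w)\le\frac{4\Lambda_1(w)}w\le
C\psi(x)\,u^{-1/4}w^{-3/4}.$$
So in Lemma 2 we have $\sigma_\delta(u)\le C\ep_0(x)$ and
$S\le C\ep_0(x)\sqrt{\psi(x)}$. Taking the $E$-norm in (2.3), we get
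$$\varphi_E(X,C_\delta\,\ep_E(x))\le\Lambda_T(u)+\ln2\le
(1+2\delta+o(1))\frac{\psi(x)}2.$$
Since $\delta$ is arbitrary, (1.6) is proved.

By (3.5), Lemma 4 applies with $\beta=1$ and some $m=o(\psi(x))$. Hence
$$\varphi_E(U,\ep_0(x))\le\varphi_\infty(U,\sqrt{xm})\le
(1+o(1))\frac{\psi(x)}2,$$
and so $\varphi_E(U,\ep)\sim\Phi(\ep)$. By (3.2), with $N=\N(x)$ and
$\psi=\psi(x)$, we have $\ep_E(x)\le\frac\psi N\sqrt{xN}\,g_E(N)$. So Lemma 5 and
(1.3) give
$$\varphi_E(V,\ep_E(x))\ge\frac\psi2-N\ln\frac{C\psi}N=(1+o(1))\frac\psi2,$$
whence $\varphi_E(V,\ep)\sim\Phi_E(\ep)$.

It remains to show that $\Phi\sim\Phi_E$ is equivalent to (1.7). By (3.2),
$$0\le N\ln\omega(x)-N\ln g_E(N)\le\frac N2\ln\frac\psi N=o(\psi).$$
Thus (1.7) is equivalent to
$$\N\ln\omega=o(\psi).\eqno(3.6)$$
Let $x$ and $y\le x$ correspond to the same $\ep$ in (1.5). Then
$x/y=\omega^2(y)\psi(y)/\psi(x)$. By (3.2) and (3.4),
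$\omega^2(x)\le x/y\le\omega^2(x)(x/y)^{1/2}$, that is,
$\omega^2(x)\le x/y\le\omega^4(x)$. Therefore
$$\psi(y)-\psi(x)\ge2\N(x)\ln\omega(x),\qquad
\ln\frac{\psi(y)}{\psi(x)}=\int\limits_y^x\frac{\N(z)}{\psi(z)}\frac{dz}z
\le4\sup_{z\le x}\frac{\N(z)\ln\omega(z)}{\psi(z)}.$$
So $\psi(y)\sim\psi(x)$ if and only if (3.6) holds.\hfill$\square$\medskip

{\bf Proof of the Corollary}. By the Fatou property, $E\supset\exp L^2$ if and
only if $g_E$ is bounded. In this case (1.7) follows from (1.3), and both
$\varphi_E$ and $\varphi_2$ are equivalent to $\Phi$.

Let $g_E$ be unbounded. Put $F(n)=n/\ln(eg_E(n))$. By (3.2), the derivative of
$\ln F$ with respect to $\ln n$ lies in $[\frac12,1]$. Define $\psi_0$ on $(0,1]$
by
$$-x\psi_0'(x)=F(\psi_0(x)),\qquad\psi_0(1)=1.$$
Since $F(n)=o(n)$, the functions $\psi_0$ and $F(\psi_0)$ are slowly varying,
and they increase to infinity as $x\to0$. Define $\lambda_n$ by
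$F(\psi_0(\lambda_n))=n$. This sequence is summable, $\N\sim F(\psi_0)$ and
$\psi\sim\psi_0$. Hence $\N\ln\omega\sim\psi$, and (3.6) fails.\hfill$\square$

\section{Proof of Theorem 1}

The sufficiency of (1.3) and (1.4) is contained in Theorem 2 and does not use
(1.1). To prove the necessity we compare $U$ and $V$. We write $N=\N(x)$.

Let $p=\infty$. By (2.5), $\N(y)\le CN(x/y)^{1-\beta}$ for $y\le x$. Since
$(1-\beta)(1+\beta)<1$, Lemma 4 applies with $m=CN$. For $\ep=\sqrt{xm}$,
Lemmas 4 and 5 give
$$\varphi_\infty(U,\ep)\le\frac{\psi(x)}2+CN,\qquad
\varphi_\infty(V,\ep)\ge\frac{\psi(x)}2+\frac{N\ln N}2-CN.$$
If (1.4) fails, then $N\ln N\ge c\psi(x)$ along a sequence $x\to0$, and part 2
follows.\medskip

From now on $1\le p<\infty$, $p\ne2$, and (1.3) fails. Fix $B$ such that
$$\psi(x)\le B\N(x)\eqno(4.1)$$
holds for some arbitrarily small $x$, and consider only such $x$. Put
$$u=1/x,\qquad\sigma=\sigma_1(u),\qquad D=\Lambda_1(u)-\frac{u\sigma^2}2\ge0,
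\qquad\gamma_p=(\EE|\xi_1|^p)^{1/p}.$$
By (2.1), (2.5) and (4.1),
$$\Lambda_1(u)\asymp u\sigma^2\asymp N,\qquad\ln u=o(N).\eqno(4.2)$$
The last relation holds because $\Lambda_1(u)/\ln u\to\infty$. We will show that
there is $\theta>0$ such that, for $\ep=(1-\theta)\gamma_p\sigma$ and all small
$x$ satisfying (4.1),
$$\varphi_p(V,\ep)\ge D+\frac\theta2\,u\sigma^2,\qquad
\varphi_p(U,\ep)\le D+\frac\theta4\,u\sigma^2.\eqno(4.3)$$
In view of (4.2), this completes the proof. The idea is that the values of a
lacunary series are forced to be nearly normally distributed, whereas
consecutive frequencies can interact and change this distribution at a small
cost.\medskip

{\bf The estimate for $V$}. We claim that for each $\theta\in(0,1)$ there is
$\zeta>0$ such that, for functions (3.1),
$$\|f\|_p\le\gamma_p\quad\Longrightarrow\quad
\sum_k\min\{|a_k|^2,\zeta\}\le1+\theta.\eqno(4.4)$$
Choose an integer $M\ge2$ with $\frac M{M-1}<\sqrt{1+\theta/2}$, and let
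$F_M(t)=\sum_{|j|<M}(1-\frac{|j|}M)e^{2\pi ijt}$ be the Fej\'er kernel. For a
finite set $J$ of indices $k\ge M$ and numbers $c_k\in[0,1]$, consider
$$R(t)=\prod_{k\in J}\big(1-c_k+c_kF_M(n_kt)\big).$$
We have $n_{k+1}/n_k>M+1$ for $k\ge M$, and all frequencies of $R$ are multiples
of $n_M$. Hence $R$ is a probability density whose Fourier coefficient at $n_k$
equals $c_k(1-\frac1M)$ for $k\in J$ and vanishes for other $k$. Convolving $f$
with $R$, we see that $h=\sum_{k\in J}h_k$, $h_k=c_kf_k$, satisfies
$$\|h\|_p\le\frac M{M-1}\,\|f\|_p.\eqno(4.5)$$

Suppose that (4.4) fails along a sequence $\zeta\to0$. The indices $k<M$
contribute at most $M\zeta$ to the sum. So we can choose $J$ and $c_k$ such that
$\|h\|_2^2=1+\theta/2$ and $c_k^2|a_k|^2\le\zeta$. Then the distribution of $h$
tends to the normal law with variance $1+\theta/2$. This is the theorem of Salem
and Zygmund \cite{SZ}; we recall the argument. For real $s$, uniformly in $t$,
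$$e^{ish}=\prod_k(1+ish_k)\cdot\exp\Big(-\frac{s^2}2\sum_kh_k^2+o(1)\Big).$$
The product is uniformly bounded and has integral $1$, while
$\sum h_k^2\to1+\theta/2$ in $L_2$ by the orthogonality of the functions
$h_k^2-\|h_k\|_2^2$. Consequently
$\liminf\|h\|_p\ge\gamma_p\sqrt{1+\theta/2}$, contrary to (4.5). This proves
(4.4).

Put $\varrho=(1-\theta)\sigma$. We apply (4.4) to $V/\varrho$ and use the
exponential Chebyshev inequality:
$$\PP\{\|V\|_p\le\ep\}\le e^{(1+\theta)u\varrho^2/2}
\prod_k\EE\exp\Big(-\frac u2\min\{|a_k|^2,\zeta\varrho^2\}\Big).$$
The $k$-th factor does not exceed
$$\EE e^{-u|a_k|^2/2}+e^{-u\zeta\varrho^2/2}\,\PP\{|a_k|^2>\zeta\varrho^2\}\le
\frac1{1+u\mu_k}\Big(1+\frac{2\mu_k(1+u\mu_1)}{\zeta\varrho^2}\,
e^{-u\zeta\varrho^2/2}\Big).$$
By (4.2), the product of the brackets is at most $\exp(Cu^2e^{-cN})=1+o(1)$.
Thus
$$\varphi_p(V,\ep)\ge\Lambda_1(u)-\tfrac12(1+\theta)(1-\theta)^2u\sigma^2-o(1).$$
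Since $(1+\theta)(1-\theta)^2<1-\theta$, the first inequality in (4.3) holds for
any fixed $\theta$ and small $x$.\medskip

{\bf The estimate for $U$}. In this part the constants do not depend on $\theta$
or $x$. Let
$$Z(t)=\sum_k\sqrt2\,\tau_k(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt).$$
This process has the law of $U$ under $\QQ_{[0,1],u}$, and
$\EE Z^2(t)=\sigma^2$. Put $m=\lfloor N/4\rfloor$. For $k\le2m$ we have $\mu_k>x$
and $\tau_k^2\ge x/2$.

Let $Y$ be the sum of the first $m$ terms of $Z$. Its covariance is
$r(t)=\sum_{1\le|k|\le m}\tau_{|k|}^2e^{2\pi ikt}$. The process
$W=Y^3-3r(0)Y$ belongs to the third Wiener chaos and has covariance $6r^3$.
Define
$$w=\sigma^{-2}\,\Pi W,$$
where $\Pi$ is the Fourier projection onto the frequencies $m<|k|\le2m$. The
pair $(Z,w)$ is stationary, and
$$q:=\frac{\EE w^2(t)}{\sigma^2}=\frac6{\sigma^6}
\sum_{m<|k|\le2m}\widehat{r^3}(k)\in[c,6].\eqno(4.6)$$
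Indeed, the sum is at most $r^3(0)\le\sigma^6$, while the triples of frequencies
from $(\frac m3,\frac{2m}3]$ contribute at least $c(xm)^3\asymp\sigma^6$. All
moments are equivalent on a fixed Wiener chaos \cite[Theorem 5.10]{J}. So each
moment of $w(t)/\sigma$ is bounded uniformly in $x$.

We compute the effect of adding $\kappa w$ to $Z$, for $|\kappa|\le1$. Fix $t$,
and let $z=Z(t)/\sigma$ and $H_3(z)=z^3-3z$. Since $\EE Z(t)Y(s)=r(t-s)$, we have
$$\EE H_3(z)W(s)=6\sigma^{-3}r^3(t-s),\qquad\mbox{whence}\quad
\EE H_3(z)w(t)=q\sigma.$$
Also,
$$\EE\,|z|^{p-1}{\rm sign}(z)H_3(z)=\EE|z|^{p+2}-3\,\EE|z|^p=(p-2)\gamma_p^p.$$
Only the third term of the Hermite expansion of $|z|^{p-1}{\rm sign}(z)$ is
correlated with $w(t)$. Therefore
$$\EE\,|z|^{p-1}{\rm sign}(z)\,\frac{w(t)}\sigma=\frac{(p-2)\,q}6\,\gamma_p^p.$$
For $a\ne0$ we have, by homogeneity,
$$\big||a+b|^p-|a|^p-p|a|^{p-1}{\rm sign}(a)\,b\big|\le
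C\big(|a|^{p-5/4}|b|^{5/4}+|a|^{-1/4}|b|^{p+1/4}\big).$$
We take $a=z$ and $b=\kappa w(t)/\sigma$. Using the Cauchy inequality and
$\EE|z|^{-1/2}<\infty$, we obtain
$$\EE\|Z+\kappa w\|_p^p\le\gamma_p^p\sigma^p
\Big(1+\frac{p(p-2)\,q}6\,\kappa+C|\kappa|^{5/4}\Big).$$
Now put $\kappa=-\frac{18\,\theta}{(p-2)q}$; this is where $p\ne2$ is used. By
(4.6), $|\kappa|\le C\theta$. For small $\theta$ the last bracket is at most
$1-2p\theta\le(1-2\theta)^p$. Hence
$\EE\|Z+\kappa w\|_p\le(1-2\theta)\gamma_p\sigma$, and the Markov inequality gives
$$\PP(\Omega)\ge\theta,\qquad\mbox{where}\quad
\Omega=\{\|Z+\kappa w\|_p\le\ep\}.\eqno(4.7)$$

It remains to estimate the cost of this perturbation. The map
$Z\mapsto Z+\kappa w$ shifts the Fourier coefficients with $m<k\le2m$ by a
function of those with $k\le m$. So it is a volume preserving bijection of the
first $4m$ real coordinates, and it leaves the others unchanged. By a change of
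variables and (2.2),
$$\PP\{\|U\|_p\le\ep\}=\EE\,e^{-L}{\bf1}_\Omega,\qquad
L=\Lambda_1(u)-\frac u2\|Z\|_2^2+\kappa(Z,w)_H+\frac{\kappa^2}2\|w\|_H^2.$$
Here $(\cdot,\cdot)_H$ is the Cameron--Martin product of $U$, that is, the
$L_2$-product with the weight $\mu_k^{-1}$ at the $k$-th frequency.

We have $\|w\|_H^2\le u\|w\|_2^2$. The coefficients of $Z$ which enter
$(Z,w)_H$ are independent of $w$, and $\tau_k^2\le\mu_k$. Thus
$${\rm Var}\Big(\frac u2\|Z\|_2^2\Big)=u^2\sum_k\tau_k^4\le CN,\qquad
\EE(Z,w)_H^2\le\EE\|w\|_H^2\le CN,$$
$$\EE\|w\|_H^4\le u^2\,\EE w^4(0)\le CN^2.$$
Recall that $\EE\|Z\|_2^2=\sigma^2$. By the Chebyshev inequality, outside an
event of probability $\theta/2$,
$$L\le D+C\sqrt{N/\theta}+C\kappa^2\theta^{-1/2}N.$$
Together with (4.7) this gives
$$\varphi_p(U,\ep)\le D+C\theta^{3/2}N+C\sqrt{N/\theta}+\ln(2/\theta).$$
We fix a sufficiently small $\theta$ and let $x\to0$. In view of (4.2), the
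second inequality in (4.3) follows.\hfill$\square$

\section{Examples}

Let $\lambda_n\sim Cn^{-a}$, $a>1$. Then (1.1) holds and $\psi\sim a\N$. By
(1.9), every stationary process with such eigenvalues satisfies
$$\varphi_p(X,\ep)\asymp\ep^{-2/(a-1)},\qquad0<p<\infty.$$
However, (4.1) now holds for all small $x$, and (4.3) gives
$$\liminf_{\ep\to0}\frac{\varphi_p(V,\ep)}{\varphi_p(U,\ep)}>1,\qquad
1\le p<\infty,\quad p\ne2.\eqno(5.1)$$
For $\mu_k=(2\pi k)^{-2}$ the process $U$ is the demeaned Brownian bridge. So
its logarithmic $L_p$-asymptotics, $p\ne2$, cannot be recovered from its
eigenvalues and stationarity alone. In the uniform norm even the order changes:
$\varphi_\infty(U,\ep)\asymp\ep^{-2/(a-1)}$, while Lemma 5 gives
$\varphi_\infty(V,\ep)\ge c\,\ep^{-2/(a-2)}$ for $a>2$.\medskip

Next, let $\lambda_n=\exp(-\ln^an)$, $a>1$. With $s=\ln(1/x)$ we have
$$\N(x)\sim\exp(s^{1/a}),\qquad\psi(x)\sim as^{1-1/a}\exp(s^{1/a}).$$
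The function $\N$ is slowly varying, so the comparison principle holds in all
$L_p$, $1\le p<\infty$. For $E=L_\infty$ the two equations in (1.5) read
$s-\ln\psi=\ell$ and $s-2\ln\psi=\ell$, where $\ell=2\ln(1/\ep)$. Their solutions
are equivalent to $\ell$ and differ by $(1+o(1))\,\ell^{1/a}$. By Theorem 2,
$$\lim_{\ep\to0}\frac{\varphi_\infty(V,\ep)}{\varphi_\infty(U,\ep)}=
\left\{\begin{array}{ll}
\infty,&1<a<2;\\
\sqrt e,&a=2;\\
1,&a>2.
\end{array}\right.\eqno(5.2)$$
Thus the slow variation of $\N$, which suffices in \cite[Theorem 2]{Na}, does
not suffice in the uniform norm.\medskip

Finally, consider the processes ${\cal R}_{C,\alpha}$, $C,\alpha>0$, with
spectral density $\exp(-C|\xi|^\alpha)$. As shown in \cite[\S3]{Na} on the basis
of Widom's results, their counting functions are regularly varying in
$s=\ln(1/x)$ with positive index. So $\psi\asymp s\N$ and $\ln\N=O(\ln s)$, and
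(1.7) holds for every $E$. Hence the logarithmic $L_2$-asymptotics found in
\cite{Na} is valid, with the same constant, in every r.i.\ norm. The same is true
for every stationary Gaussian process with an equivalent counting function,
whatever its spectral measure and the smoothness of its paths.

\end{document}
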